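# WHEN LINEAR SCALARIZATION CHARACTERIZES QUASI EFFICIENT SOLUTIONS FOR ALL CONE CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak and Henig proper quasi efficient solutions of finite dimensional vector optimization problems, defined by a set-valued error mapping with free-disposal values. We determine when linear scalarization characterizes these solutions at a given point for every cone convex objective on $\mathbb R^n$. Suppose that the feasible set is not contained in a line and that the point is a solution for at least one such objective. Then the characterization holds if and only if the closed shadow of the graph of the error mapping is convex or its sections are free-disposal with respect to a common half-space. No convexity, continuity or boundedness is required of the error mapping, and the feasible set may be nonconvex. For errors lying in the ordering cone we also obtain scalarization with an enlarged error, and we find the least enlargement factor under additional convexity, regularity and dimension assumptions.

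**Keywords.** Generalized convexity; Linear scalarization; Multiobjective optimization; Quasi efficient solution; Shadow of a set.

## 1. Introduction

Quasi efficient solutions go back to Loridan [12]. They are feasible points that cannot be improved by more than an error depending on the competing point. Errors given by a scalar function and a set were studied in [8, 9, 11]. Gutiérrez [7] replaced them by a set-valued mapping $C$, which also covers variable ordering structures [3].

A basic question is whether such solutions can be recovered from weighted sums. The most general affirmative answers known to us are [7, Theorems 5.3 and 5.4], which extend results of [8, 11]. They rest on one of two convexity assumptions. In the first, (A1), the objective is closely cone convex and the graph of $\operatorname{int}C(\cdot,x_0)$ is open and convex. The second, used in (A2) and in [7, Theorem 5.4], is the near subconvexlikeness [15] of $f-f(x_0)+C(\cdot,x_0)$, which must be checked for each objective $f$. Both are sufficient conditions only. For a fixed set, the validity of the underlying theorem of the alternative was characterized in [4]. Without convexity, nonlinear scalarizations have been used (see [11] and the recent work [5]).

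Our aim is to identify the feasible sets and error mappings for which linear scalarization works for *all* cone convex objectives. This way of posing the question is modeled on the weakest constraint qualification of Gould and Tolle [6]. The answer depends on a single set $\Sigma$, the closed shadow of the graph of $C(\cdot,x_0)$ seen from $(x_0,0)$. Assume that the values of $C$ are free-disposal, that the feasible set is not contained in a line, and that $x_0$ is a solution for some cone convex objective. Theorem 4.1 states that linear scalarization is valid exactly when $\Sigma$ is convex or its sections are free-disposal with respect to a common half-space. The criterion is the same for weak and for Henig proper solutions. Thus the graph convexity in (A1) is replaced by a condition that cannot be weakened.

Section 2 fixes the notation. Section 3 introduces $\Sigma$ and proves sufficiency. Section 4 proves necessity, which is the main step, and applies the criterion to errors of product type and to variable cones. Section 5 deals with errors for which exact scalarization fails, and shows that it can sometimes be restored by enlarging the error.

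## 2. Preliminaries

We write $\operatorname{int}M$, $\operatorname{ri}M$, $\operatorname{cl}M$, $\operatorname{conv}M$ and $\operatorname{span}M$ for the interior, relative interior, closure, convex hull and linear hull of a set $M$, and $\operatorname{cone}M:=\bigcup_{t\ge0}tM$. The norm $\|\cdot\|$ is Euclidean. For a convex cone $K\subset\mathbb R^p$, $K^+$ and $K^{+s}$ are the sets of vectors that are nonnegative on $K$ and positive on $K\setminus\{0\}$, respectively. A set $M$ is free-disposal with respect to $K$ if $M+K=M$. For $\lambda\ne0$ we put $H_\lambda^{\ge}:=\{y:\langle\lambda,y\rangle\ge0\}$. Inner and outer semicontinuity are understood as in [13].

Consider the problem
$$\operatorname{Min}\{f(x):x\in S\},$$
where $f:\mathbb R^n\to\mathbb R^p$, $S\subset\mathbb R^n$, and $\mathbb R^p$ is ordered by a pointed closed convex cone $D\ne\{0\}$. We call $f$ $D$-convex if
$$tf(x)+(1-t)f(x')-f(tx+(1-t)x')\in D,\quad\forall x,x'\in\mathbb R^n,\ \forall t\in[0,1].$$
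Such a function is continuous, since $D^+$ is solid and $\langle\lambda,f\rangle$ is convex for each $\lambda\in D^+$.

Let $\mathscr F(D)$ be the family of convex cones $K\ne\mathbb R^p$ with $D\setminus\{0\}\subset\operatorname{int}K$. We fix a nonincreasing sequence of closed cones $D_m\in\mathscr F(D)$ with $\bigcap_mD_m=D$ (see [10, 14]). For instance, one can take the cones generated by small closed neighborhoods of a compact base of $D$.

Throughout, $x_0\in S$, $S\neq\{x_0\}$, and $C:\mathbb R^n\times\mathbb R^n\rightrightarrows\mathbb R^p$ is such that **$C(x,x_0)$ is nonempty and free-disposal with respect to $D$ for all $x\in S\setminus\{x_0\}$.**

**Definition 2.1.** [7, Definitions 3.2 and 4.2] Let $D$ be solid. The point $x_0$ is a weak quasi efficient solution if
$$f(x_0)\notin f(x)+\operatorname{int}C(x,x_0),\quad\forall x\in S\setminus\{x_0\}.$$
For arbitrary $D$, it is a Henig proper quasi efficient solution if this condition holds with $C+K$ in place of $C$, for some $K\in\mathscr F(D)$.

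Put $\hat f(u):=f(x_0+u)-f(x_0)$ and
$$\Gamma:=\{(x-x_0,z):x\in S\setminus\{x_0\},\ z\in C(x,x_0)\},$$
$$Y_f:=\{\hat f(u)+z:(u,z)\in\Gamma\},\qquad T_f:=\operatorname{cl}\operatorname{cone}Y_f.$$
Convexity of $T_f$ is the near $D$-subconvexlikeness of $f-f(x_0)+C(\cdot,x_0)$ on $S\setminus\{x_0\}$.

We treat both notions together. Unless a case is specified, each statement applies to either of the following.

- *Weak case.* $D$ is solid, "solution" means weak quasi efficient solution, $\mathscr K:=\{D\}$ and $\mathscr W:=D^+\setminus\{0\}$.
- *Proper case.* "Solution" means Henig proper quasi efficient solution, $\mathscr K:=\mathscr F(D)$ and $\mathscr W:=D^{+s}$.

In both cases $\mathscr W$ is convex and $K^+\setminus\{0\}\subset\mathscr W$ for all $K\in\mathscr K$. We fix $e\in\operatorname{ri}D$, so that $\langle\lambda,e\rangle>0$ for all $\lambda\in\mathscr W$.

Recall that $\operatorname{int}(M+K)=M+\operatorname{int}K$ for every solid convex cone $K$. Hence $x_0$ is a solution if and only if $Y_f\cap(-\operatorname{int}K)=\emptyset$ for some $K\in\mathscr K$, or equivalently,
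$$T_f\cap(-\operatorname{int}K)=\emptyset\quad\text{for some }K\in\mathscr K.\tag{2.1}$$
The scalar condition of [7] is
$$\langle\lambda,f(x)\rangle+\inf_{z\in C(x,x_0)}\langle\lambda,z\rangle\ge\langle\lambda,f(x_0)\rangle,\quad\forall x\in S\setminus\{x_0\}.\tag{2.2}$$
It says that $\lambda$ is nonnegative on $T_f$. If it holds with $\lambda\in\mathscr W$, then $x_0$ is a solution: take $K=D$ or $K=H_\lambda^\ge$ in (2.1).

**Definition 2.2.** The pair $(S,C)$ has the *scalarization property* at $x_0$ if, for every $D$-convex $f$, the point $x_0$ is a solution if and only if (2.2) holds for some $\lambda\in\mathscr W$.

The next lemma is standard.

**Lemma 2.1.** *Let $K\in\mathscr K$ and $\emptyset\neq Y\subset\mathbb R^p$. If no convex combination of at most $p$ points of $Y$ belongs to $-\operatorname{int}K$, then some $\lambda\in\mathscr W$ is nonnegative on $Y$.*

*Proof.* By Carathéodory's theorem for cones, a nonzero point of $\operatorname{conv}Y$ is a positive multiple of a convex combination of at most $p$ points of $Y$. Thus $\operatorname{conv}Y$ misses $-\operatorname{int}K$. Separation yields $\lambda\in K^+\setminus\{0\}$ that is nonnegative on $Y$. □

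## 3. The shadow of the error mapping

We apply the shadow operation of [16] to the graph of the error mapping.

**Definition 3.1.** The *closed shadow* of $(S,C)$ at $x_0$ and its *sections* are
$$\Sigma:=\operatorname{cl}\bigcup_{r\ge1}r\Gamma,\qquad\Sigma(u):=\{z\in\mathbb R^p:(u,z)\in\Sigma\}.$$

The sections are closed and free-disposal with respect to $D$, and the points $(u,z)\in\Sigma$ with $u\ne0$ are dense in $\Sigma$. We consider two conditions.

**(C1)** $\Sigma$ is convex.

**(C2)** There is $\lambda\ne0$ such that $\Sigma(u)+H^\ge_\lambda=\Sigma(u)$ for all $u\in\mathbb R^n$.

**Lemma 3.1.** *We have $T_f+D\subset T_f$. If $f$ is $D$-convex, then $\hat f(u)+z\in T_f$ for all $(u,z)\in\Sigma$. In particular, (2.2) then implies*
$$\langle\lambda,\hat f(u)+z\rangle\ge0,\quad\forall(u,z)\in\Sigma.\tag{3.1}$$

*Proof.* The first claim follows from $Y_f+D=Y_f$. Let $(u,z)\in\Gamma$ and $r\ge1$. Since $\hat f$ is $D$-convex and $\hat f(0)=0$,
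$$\hat f(ru)+rz\in r(\hat f(u)+z)+D\subset T_f.$$
The continuity of $f$ extends this to $\Sigma$. □

**Theorem 3.1.** *If (C1) or (C2) holds, then $T_f$ is convex for every $D$-convex $f$. The latter condition implies the scalarization property at $x_0$.*

*Proof.* Assume (C1). For $(u_i,z_i)\in\Gamma$ and convex weights $t_i$, Lemma 3.1 gives
$$\sum_it_i(\hat f(u_i)+z_i)\in\hat f\Big(\sum_it_iu_i\Big)+\sum_it_iz_i+D\subset T_f.$$
Hence $T_f=\operatorname{cl}\operatorname{cone}\operatorname{conv}Y_f$ is convex.

Assume (C2). Lemma 3.1 gives $Y_f+H_\lambda^\ge\subset T_f$, and so $T_f+H_\lambda^\ge\subset T_f$. A cone with this property is $H_\lambda^\ge$ or $\mathbb R^p$.

Finally, if $T_f$ is convex and $x_0$ is a solution, then (2.2) follows from (2.1) and Lemma 2.1. □

Condition (C1) also suffices for the objectives admitted in (A1). Recall that $f$ is closely $D$-convex on $S$ if the closure of $\{(x,y):x\in S,\ y\in f(x)+D\}$ is convex.

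**Proposition 3.1.** *In the weak case, suppose that (C1) holds, that the graph of $\operatorname{int}C(\cdot,x_0)$ is open, and that $f$ is closely $D$-convex on $S$. Then $x_0$ is a solution if and only if (2.2) holds for some $\lambda\in D^+\setminus\{0\}$.*

*Proof.* Let $x_0$ be a solution, and put $E:=\operatorname{span}(S-x_0)$. The set
$$A:=\operatorname{cl}\{(u,-\hat f(u)-d):u\in S-x_0,\ d\in D\}$$
is convex and contains the origin. Its affine hull is $E\times\mathbb R^p$. Moreover, $\operatorname{cl}S$ is convex, so $S\setminus\{x_0\}$ is dense in $\operatorname{cl}S$.

Let $\Gamma^\circ$ be defined as $\Gamma$, with $\operatorname{int}C$ in place of $C$. It is dense in $\Gamma$. Since $x_0$ is a solution and the graph is open, $A\cap\Gamma^\circ=\emptyset$. As $A$ is convex and contains the origin, it also misses $r\Gamma^\circ$ for every $r\ge1$. Therefore $\operatorname{ri}A\cap\Sigma=\emptyset$, and there is a nonzero $(\mu,\lambda)\in E\times\mathbb R^p$ with
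$$\langle\mu,u\rangle+\langle\lambda,y\rangle\le\langle\mu,u'\rangle+\langle\lambda,z\rangle,\quad\forall(u,y)\in A,\ \forall(u',z)\in\Sigma.$$
If $\lambda=0$, then $\mu$ is constant on $(S-x_0)\setminus\{0\}$. By density it vanishes on $S-x_0$, so $\mu=0$, a contradiction. Taking $u=u'$ now yields $\lambda\in D^+\setminus\{0\}$ and (2.2). The converse was noted in Section 2. □

**Remark 3.1.** Condition (A1) of [7] implies (C1). Indeed, $S\setminus\{x_0\}$ is then dense in the convex set $\operatorname{cl}S$, and the graph of $\operatorname{int}C(\cdot,x_0)$ is open and convex. Hence $\operatorname{cl}\Gamma$ is convex, and so is its closed shadow $\Sigma$. Thus Proposition 3.1 contains the equivalence of [7, Theorem 5.3] under (A1). It needs neither graph convexity nor the assumptions made there on $C(x_0,x_0)$ and $\operatorname{int}S$.

## 4. Characterization of linear scalarization

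To prove necessity we construct convex objectives with prescribed values for which $x_0$ is a solution. They combine a distance penalty, as in exact penalization [2], with a steep linear term whose values are incomparable with the origin.

Since the errors may be unbounded below, the construction uses only the weights that control them. Let $\Lambda$ be the set of all $\lambda\in\mathscr W$ for which there is a convex function $\varphi:\mathbb R^n\to\mathbb R$ with $\varphi(0)=0$ and
$$\langle\lambda,z\rangle+\varphi(u)\ge0,\quad\forall(u,z)\in\Sigma.\tag{4.1}$$
This set is closed under sums and positive multiples. By (3.1), it contains every $\lambda\in\mathscr W$ that satisfies (2.2) for some $D$-convex $f$. We write $\dim\Lambda:=\dim\operatorname{span}\Lambda$.

**Lemma 4.1.** *Suppose $\Lambda\ne\emptyset$. Let $u_1,\dots,u_k\in\mathbb R^n$ be linearly independent, let $\bar u=\sum_it_iu_i$ be a convex combination of them, and let $b\in\mathbb R^p$. Assume one of the following:*

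*(i) $k=1$ and $b\notin\Sigma(\bar u)$;*

*(ii) $k\le\dim\Lambda$ and $\langle\lambda,b\rangle<\inf_{z\in\Sigma(\bar u)}\langle\lambda,z\rangle$ for some $\lambda\in\Lambda$.*

*Then there is a $D$-convex $f$ for which $x_0$ is a solution and $\sum_it_i\hat f(u_i)=-b$.*

*Proof.* *Step 1: choice of directions.* We find a subspace $W\subset\mathbb R^p$, a nonempty finite set $\Lambda_0\subset\Lambda$ and $c>0$ such that $\dim W\ge k-1$ and
$$(b+W)\cap\Sigma(\bar u)=\emptyset,\qquad\max_{\mu\in\Lambda_0}\langle\mu,w\rangle\ge c\|w\|,\quad\forall w\in W.\tag{4.2}$$
In case (i), take $W=\{0\}$ and let $\Lambda_0$ consist of any element of $\Lambda$.

In case (ii), every element of $\Lambda$ is bounded below on $\Sigma(\bar u)$, by (4.1). Adding to $\lambda$ a small element of $\operatorname{ri}\Lambda$, we may therefore assume $\lambda\in\operatorname{ri}\Lambda$. Take $W:=\operatorname{span}\Lambda\cap\lambda^\perp$ and an orthonormal basis $(w_j)$ of $W$. For small $\varepsilon>0$, the vectors $\lambda$ and $\lambda\pm\varepsilon w_j$ belong to $\Lambda$ and form a set $\Lambda_0$ satisfying (4.2).

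After rescaling the elements of $\Lambda_0$ and changing $c$, we may suppose $\langle\mu,e\rangle=1$ for all $\mu\in\Lambda_0$. In the proper case $\Lambda_0\subset D^{+s}$. By compactness of the unit sphere, and decreasing $c$ if necessary, we then also have
$$\langle\mu,y\rangle\ge c\|y\|,\quad\forall\mu\in\Lambda_0,\ \forall y\in D_m,\tag{4.3}$$
for all large $m$.

*Step 2: the objectives.* Let $U:=\operatorname{conv}\{u_1,\dots,u_k\}$ and $Q:=\operatorname{conv}(U\cup\{0\})$. Choose a linear functional $\sigma$ with $\sigma(u_i)=1$ for all $i$. Since $\dim W\ge k-1$, there is a linear map $L:\mathbb R^n\to W$ whose kernel meets $\operatorname{span}U$ exactly in $\mathbb R\bar u$. Then
$$U\cap\ker L=\{\bar u\}.$$

Taking a maximum of finitely many functions, we obtain a convex $\varphi\ge0$ with $\varphi(0)=0$ that satisfies (4.1) for all elements of $\Lambda_0$. Put $M:=\max_Q\varphi$ and $P:=\max\{\varphi-M,0\}$. The function $P$ is convex and vanishes on $Q$. With $\rho:=\max\{M,\max_{\|u\|\le1}\varphi(u)\}$ we have
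$$\varphi(u)\le P(u)+\rho\|u\|,\quad\forall u\in\mathbb R^n.\tag{4.4}$$
Indeed, use the convexity of $\varphi$ if $\|u\|\le1$, and $\varphi\le P+M$ otherwise. Define
$$f_m(x_0+u):=-\sigma(u)b+mLu+\big(m\operatorname{dist}(u,Q)+P(u)\big)e.$$
Each $f_m$ is $D$-convex, $f_m(x_0)=0$, and
$$\sum_it_i\hat f_m(u_i)=-b+mL\bar u=-b.$$

*Step 3: $x_0$ is a solution for some $f_m$.* Suppose not. Then for each $m$ there are $(v_m,z_m)\in\Gamma$ and $y_m$ such that
$$\sigma(v_m)b=mLv_m+\big(m\operatorname{dist}(v_m,Q)+P(v_m)\big)e+z_m+y_m,\tag{4.5}$$
where $y_m=0$ in the weak case and $y_m\in D_m$ in the proper case.

Apply to (4.5) an element $\mu\in\Lambda_0$ with $\langle\mu,Lv_m\rangle\ge c\|Lv_m\|$. By (4.1) and (4.4), $P(v_m)+\langle\mu,z_m\rangle\ge-\rho\|v_m\|$. Using also (4.3), we get for large $m$
$$cm\|Lv_m\|+m\operatorname{dist}(v_m,Q)+c\|y_m\|\le c_1\|v_m\|,\tag{4.6}$$
where $c_1$ does not depend on $m$.

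Write the point of $Q$ nearest to $v_m$ as $s_mq_m$, with $s_m\in[0,1]$ and $q_m\in U$. For large $m$, (4.6) gives $\|v_m-s_mq_m\|\le\|v_m\|/2$. Hence $\|v_m\|\le c_2s_m$, where $c_2:=2\max_{q\in U}\|q\|$. In particular $s_m>0$, because $v_m\ne0$. Put $v_m':=v_m/s_m$ and $y'_m:=y_m/s_m$. Dividing (4.6) by $s_m$ yields
$$c\|mLv'_m\|+m\|v'_m-q_m\|+c\|y'_m\|\le c_1c_2.$$
Thus $(v_m')$ is bounded and its cluster points lie in $U\cap\ker L$, so $v'_m\to\bar u$. Along a subsequence, $mLv'_m\to w\in W$ and $y'_m\to y\in D$.

Since $s_m\le1$, we have $(v'_m,z_m/s_m)\in\Sigma$. By (4.5) and the free disposal of the sections,
$$\big(v'_m,\ \sigma(v'_m)b-mLv'_m-y'_m\big)\in\Sigma.$$
In the limit, $b-w-y\in\Sigma(\bar u)$. Hence $b-w\in\Sigma(\bar u)$, which contradicts (4.2). □

We can now state the main result.

**Theorem 4.1.** *Suppose that $S$ is not contained in a line and that $x_0$ is a solution for at least one $D$-convex objective. Then, both in the weak case and in the proper case, the following assertions are equivalent:*

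*(a) $(S,C)$ has the scalarization property at $x_0$.*

*(b) Condition (C1) or condition (C2) holds.*

*(c) For every $D$-convex $f$, the mapping $f-f(x_0)+C(\cdot,x_0)$ is nearly $D$-subconvexlike on $S\setminus\{x_0\}$.*

*Proof.* Theorem 3.1 gives (b)⇒(c)⇒(a). Assume (a). Since $x_0$ is a solution for some $D$-convex objective, $\Lambda\ne\emptyset$.

We first claim that, whenever $u\ne0$ and $b\notin\Sigma(u)$,
$$\langle\lambda,b\rangle<\inf_{z\in\Sigma(u)}\langle\lambda,z\rangle\quad\text{for some }\lambda\in\Lambda.\tag{4.7}$$
As $\Sigma(u)$ is closed, $b+\delta e\notin\Sigma(u)$ for some $\delta>0$. Lemma 4.1(i) provides a $D$-convex $f$ with $\hat f(u)=-b-\delta e$ for which $x_0$ is a solution. By (a), some $\lambda\in\mathscr W$ satisfies (3.1). Then $\lambda\in\Lambda$ and
$$\langle\lambda,z\rangle\ge\langle\lambda,b\rangle+\delta\langle\lambda,e\rangle,\quad\forall z\in\Sigma(u),$$
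which proves (4.7).

*Case $\dim\Lambda=1$.* Here $\Lambda$ consists of the positive multiples of one vector $\lambda$. Let $u\ne0$, $z\in\Sigma(u)$ and $y\in H_\lambda^\ge$. The point $b=z+y$ does not satisfy (4.7), so it belongs to $\Sigma(u)$. By density the same is true for $u=0$, and (C2) holds.

*Case $\dim\Lambda\ge2$.* Let $a_i=(u_i,z_i)\in\Sigma$, $i=1,2$, where $u_1$ and $u_2$ are linearly independent. We show that the segment $[a_1,a_2]$ lies in $\Sigma$. Suppose that some convex combination $(\bar u,\bar z)=t_1a_1+t_2a_2$ does not. Then $b:=\bar z+\delta e\notin\Sigma(\bar u)$ for some $\delta>0$. By (4.7), Lemma 4.1(ii) applies with $k=2$. It gives a $D$-convex $f$ for which $x_0$ is a solution and $t_1\hat f(u_1)+t_2\hat f(u_2)=-b$. By (a) and (3.1), some $\lambda\in\mathscr W$ satisfies
$$0\le\sum_{i=1}^2t_i\langle\lambda,\hat f(u_i)+z_i\rangle=-\delta\langle\lambda,e\rangle<0,$$
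a contradiction.

Now let $u_1$ and $u_2$ be nonzero and collinear. Since $S$ is not contained in a line, there is $a_3=(u_3,z_3)\in\Gamma$ with $u_3\notin\mathbb Ru_1$. For $0<\varepsilon<1$, the previous paragraph shows that $a_1^\varepsilon:=(1-\varepsilon)a_1+\varepsilon a_3\in\Sigma$. The first components of $a_1^\varepsilon$ and $a_2$ are linearly independent, so $[a_1^\varepsilon,a_2]\subset\Sigma$. Letting $\varepsilon\to0$ gives $[a_1,a_2]\subset\Sigma$.

Finally, the points with nonzero first component are dense in the closed set $\Sigma$. Therefore (C1) holds. □

**Remark 4.1.** (i) If $x_0$ is a solution for no $D$-convex objective, then (a) holds trivially. If $C(x,x_0)\subset D$ for all $x\in S\setminus\{x_0\}$, then $x_0$ is a solution for $f=0$. If moreover $p\ge2$, then (C2) is impossible, and the criterion is just the convexity of $\Sigma$.

(ii) Alternative (C2) cannot be omitted. For $S=\mathbb R^n$, $\lambda\in D^{+s}$ and $C(x,x_0)=\|x-x_0\|^{1/2}e+H_\lambda^\ge$, (C2) holds and (C1) fails.

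(iii) The assumption on $S$ cannot be omitted. Let $n=1$, $p\ge2$, $S=\{-1,0,1\}$, $x_0=0$ and $C=D$. Then $\Sigma=\{u:|u|\ge1\}\times D$ satisfies neither condition. However, let $f$ be $D$-convex and satisfy (2.1). For $t\in[1/2,1]$,
$$t\hat f(\pm1)+(1-t)\hat f(\mp1)\in(2t-1)\hat f(\pm1)+D.$$
So $\operatorname{conv}Y_f$ misses $-\operatorname{int}K$, and (a) follows from Lemma 2.1. We do not classify the case where $S$ lies in a line.

(iv) The implication (a)⇒(c) shows that the subconvexlikeness assumption of [7], taken on $S\setminus\{x_0\}$, is necessary when scalarization is required for all $D$-convex objectives. For an individual objective, (2.2) may hold although (b) fails.

We next consider the errors of product type used in [8, 9, 11]. Assume
$$C(x,x_0)=h(x)G+D,\qquad\emptyset\ne G\subset D,\quad0\notin\operatorname{cl}G,\quad h>0\text{ on }S\setminus\{x_0\}.\tag{4.8}$$
Let $\tilde h(u)\in[0,+\infty]$ be the infimum of all limits $\lim_jr_jh(x_j)$, where $r_j\ge1$, $x_j\in S\setminus\{x_0\}$ and $r_j(x_j-x_0)\to u$. As usual, $\inf\emptyset=+\infty$.

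**Corollary 4.1.** *Assume (4.8), that $p\ge2$ and that $S$ is not contained in a line. The scalarization property holds at $x_0$ if and only if $\tilde h$ is convex and, in addition, either $\operatorname{cl}(G+D)$ is convex or $\tilde h$ takes only the values $0$ and $+\infty$.*

*Proof.* For $s\ge0$ put $F_s:=\operatorname{cl}(sG+D)$. These sets decrease with $s$, $F_0=D$, and $F_s=sF_1$ for $s>0$. Since $0\notin\operatorname{cl}G$, there is $\ell\in D^{+s}$ with $\inf_{g\in G}\langle\ell,g\rangle=1$. We claim that
$$\Sigma(u)=F_{\tilde h(u)}\ \text{ if }\tilde h(u)<+\infty,\qquad\Sigma(u)=\emptyset\ \text{ otherwise}.\tag{4.9}$$
A point $z\in\Sigma(u)$ is a limit of points $s_jg_j+d_j$, where $g_j\in G$, $d_j\in D$, and $s_j=r_jh(x_j)$ is as in the definition of $\tilde h(u)$. Applying $\ell$ shows that $(s_j)$ is bounded. Any cluster point $s$ of this sequence satisfies $s\ge\tilde h(u)$ and $z\in F_s\subset F_{\tilde h(u)}$. Conversely, $sG+D\subset\Sigma(u)$ for each finite limit $s$ in the definition of $\tilde h(u)$. Letting $s$ decrease to $\tilde h(u)$ proves (4.9). In particular,
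$$\tilde h(u)=\inf_{z\in\Sigma(u)}\langle\ell,z\rangle.\tag{4.10}$$

By Remark 4.1(i), it remains to decide when $\Sigma$ is convex. If it is, then $\tilde h$ is convex by (4.10), and $F_1$ is convex as soon as $\tilde h$ takes a value in $(0,+\infty)$. Conversely, let $\tilde h$ be convex. If $F_1$ is convex, then $tF_s+(1-t)F_{s'}\subset F_{ts+(1-t)s'}$ for $t\in(0,1)$, and $\Sigma$ is convex by (4.9). If $\tilde h$ takes only the values $0$ and $+\infty$, then $\Sigma=\{u:\tilde h(u)=0\}\times D$ is convex. □

**Example 4.1.** Assume (4.8) and $n,p\ge2$.

(i) Let $S=\mathbb R^n$ and $h(x)=\|x-x_0\|^\alpha$. Then $\tilde h(u)=\|u\|^\alpha$ for $0<\alpha\le1$, $\tilde h\equiv1$ for $\alpha=0$, and $\tilde h\equiv0$ for $\alpha>1$. Corollary 4.1 gives:

| Exponent | Scalarization property |
|---|---|
| $\alpha=0$ or $\alpha=1$ | holds exactly when $\operatorname{cl}(G+D)$ is convex |
| $0<\alpha<1$ | fails for every $G$ |
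| $\alpha>1$ | holds for every $G$ |

(ii) Let $G$ be convex, let $S$ be any set with $x_0\in\operatorname{int}S$, and let $h(x)=\|x-x_0\|+\sin^2\|x-x_0\|$. Then $\tilde h=\|\cdot\|$, so the property holds. For $S=\mathbb R^n$, condition (A1) of [7] fails because $h$ is not convex.

The criterion also applies to cones that vary with the feasible point. Convexity of the graph of such a mapping is known to be very restrictive (see [3]). The exact condition is as follows.

**Corollary 4.2.** *In the weak case, let $S$ be convex and not contained in a line. Let $C(x,x_0)=K(x)$, where each $K(x)$ is a closed convex cone with $D\subset K(x)\ne\mathbb R^p$. Suppose that $K(\cdot)$ is inner and outer semicontinuous at $x_0$ relative to $S$. Then the scalarization property holds at $x_0$ if and only if $K(x)\subset K(x_0)$ for all $x\in S$.*

*Proof.* The point $x_0$ is a solution for $f=0$, so Theorem 4.1 applies. Moreover, no section of $\Sigma$ equals $\mathbb R^p$, by Lemma 3.1 and (2.1). We have $(0,0)\in\Sigma$, and $\Sigma(0)\subset K(x_0)$ by outer semicontinuity.

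Let $x\in S\setminus\{x_0\}$, $u:=x-x_0$ and $z\in K(x)$. Under (C1),
$$(tu,z)=t(u,z/t)+(1-t)(0,0)\in\Sigma,\quad\forall t\in(0,1),$$
and so $z\in\Sigma(0)\subset K(x_0)$. Under (C2), $K(x)+H_\lambda^\ge\subset\Sigma(u)\neq\mathbb R^p$. Hence $K(x)\subset H_\lambda^\ge\subset\Sigma(0)\subset K(x_0)$.

Conversely, the inclusions give $\Sigma\subset\operatorname{cl}\operatorname{cone}(S-x_0)\times K(x_0)$. Take a nonzero $u\in\operatorname{cone}(S-x_0)$ and $z\in K(x_0)$. By inner semicontinuity there are $z_j\in K(x_0+u/j)$, for large $j$, with $z_j\to z$. Since $(u,z_j)\in j\Gamma$, we get $(u,z)\in\Sigma$. Thus $\Sigma$ equals the above product, and (C1) holds. □

## 5. Linear scalarization with enlarged errors

In this section we assume that $C(x,x_0)\subset D$ for all $x\in S\setminus\{x_0\}$. When $\Sigma$ is not convex, one may still look for a scalar condition with a larger error. Multiplicative guarantees of a different kind, for the objective values of weighted sum solutions, can be found in [1].

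**Definition 5.1.** A number $\theta\ge1$ is an *admissible factor* if, for every $D$-convex $f$ for which $x_0$ is a solution, there is $\lambda\in\mathscr W$ such that
$$\langle\lambda,f(x)\rangle+\theta\inf_{z\in C(x,x_0)}\langle\lambda,z\rangle\ge\langle\lambda,f(x_0)\rangle,\quad\forall x\in S\setminus\{x_0\}.\tag{5.1}$$

In turn, (5.1) implies that $x_0$ is a solution with respect to $\theta C$.

**Theorem 5.1.** *Let $\theta\geq1$. Suppose that, for all $(u_i,z_i)\in\Gamma$, $i=1,\dots,p$, and all convex weights $t_i$ with $\sum_it_iu_i\ne0$,*
$$\theta\sum_{i=1}^pt_iz_i\in\Sigma\Big(\sum_{i=1}^pt_iu_i\Big).\tag{5.2}$$
*Then $\theta$ is admissible.*

*The converse is true provided that the sections of $\Sigma$ are convex, $n\ge p$, $S\subset\operatorname{cl}\operatorname{int}S$, and $C(\cdot,x_0)$ is inner semicontinuous on $S\setminus\{x_0\}$.*

*Proof.* Write $(\bar u,\bar z):=\sum_it_i(u_i,z_i)$. Let $f$ be $D$-convex and let $x_0$ be a solution. We have
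$$\sum_it_i(\hat f(u_i)+\theta z_i)\in\hat f(\bar u)+\theta\bar z+D.$$
If $\bar u\ne0$, the right-hand side is contained in $T_f$ by (5.2) and Lemma 3.1. If $\bar u=0$, it is contained in $D\subset T_f$. By (2.1), Lemma 2.1 applies to $\{\hat f(u)+\theta z:(u,z)\in\Gamma\}$ and gives (5.1).

Conversely, let $\theta$ be admissible. As $\Sigma\subset\mathbb R^n\times D$, we have $\Lambda=\mathscr W$ and $\dim\Lambda=p$. Suppose first that $u_1,\dots,u_p$ are linearly independent and that (5.2) fails. Then $b:=\theta\bar z+\delta e\notin\Sigma(\bar u)$ for some $\delta>0$.

The set $\Sigma(\bar u)\subset D$ is closed, convex and free-disposal. So some element of $D^+$ strictly separates it from $b$. After adding a small element of $D^{+s}$, this functional belongs to $\Lambda$ and still separates strictly. Lemma 4.1(ii) gives a $D$-convex $f$ for which $x_0$ is a solution and $\sum_it_i\hat f(u_i)=-b$. By (5.1),
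$$0\le\sum_it_i\langle\lambda,\hat f(u_i)+\theta z_i\rangle=-\delta\langle\lambda,e\rangle<0,$$
a contradiction.

By the assumptions on $n$, $S$ and $C$, every family of $p$ points of $\Gamma$ is a limit of such families with linearly independent first components. Since $\Sigma$ is closed, (5.2) holds in general. □

**Corollary 5.1.** *Assume (4.8), with $G+D$ convex and $h$ continuous on $S\setminus\{x_0\}$. Let $n\ge p$ and $S\subset\operatorname{cl}\operatorname{int}S$. Then $\theta\ge1$ is admissible if and only if*
$$\tilde h\Big(\sum_{i=1}^pt_i(x_i-x_0)\Big)\le\theta\sum_{i=1}^pt_ih(x_i)\tag{5.3}$$
*for all $x_1,\dots,x_p\in S\setminus\{x_0\}$ and all convex weights $t_i$ with $\sum_it_ix_i\ne x_0$.*

*Proof.* By (4.9) the sections of $\Sigma$ are convex, so both parts of Theorem 5.1 apply. The points on the left of (5.2) fill the set $s(G+D)$, where $s$ is the right-hand side of (5.3). By (4.9) and (4.10), this set is contained in $\Sigma(\bar u)$ exactly when $\tilde h(\bar u)\le s$. □

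**Example 5.1.** Assume (4.8), with $G+D$ convex, $S=\mathbb R^n$ and $n\ge p\ge2$.

(i) Let $h(x)=\|x-x_0\|_\beta$, where $\|u\|_\beta:=(\sum_j|u^{(j)}|^\beta)^{1/\beta}$ and $0<\beta<1$. Then $\tilde h=\|\cdot\|_\beta$ is not convex, so exact scalarization fails. For any vectors $a_1,\dots,a_p$,
$$\Big\|\sum_ia_i\Big\|_\beta^\beta\le\sum_i\|a_i\|_\beta^\beta\le p^{1-\beta}\Big(\sum_i\|a_i\|_\beta\Big)^\beta,$$
with equality for distinct coordinate vectors. Hence the least admissible factor is $p^{1/\beta-1}$, independently of $n$. By contrast, a convex function lies between $h$ and $\theta h$ only if $\theta\ge n^{1/\beta-1}$. So, for $n>p$, the optimal factor cannot be reached by convexifying $h$ and applying [7, Theorem 5.3].

(ii) Let $h(x)=\|x-x_0\|^\alpha$ with $0<\alpha<1$. For a unit vector $v$, take $x_1=x_0+v/t$ and $x_2=x_0+\varepsilon v$, with weights $t$ and $1-t$. Letting $\varepsilon\to0$ in (5.3) gives $1\le\theta t^{1-\alpha}$ for all $t\in(0,1)$. Thus no factor is admissible.

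## References

[1] C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten, The power of the weighted sum scalarization for approximating multiobjective optimization problems, arXiv:1908.01181.

[2] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[3] G. Eichfelder, Variable Ordering Structures in Vector Optimization, Springer, Berlin, 2014.

[4] F. Flores-Bazán, N. Hadjisavvas, C. Vera, An optimal alternative theorem and applications to mathematical programming, J. Global Optim. 37 (2007), 229–243.

[5] F. García-Castaño, M.Á. Melguizo-Padial, Separation of regular co-radiant sets via inner approximating sequences, radial profile functions and applications to optimization, arXiv:2607.10727.

[6] F.J. Gould, J.W. Tolle, A necessary and sufficient qualification for constrained optimization, SIAM J. Appl. Math. 20 (1971), 164–172.

[7] C. Gutiérrez, Further results on quasi efficient solutions in multiobjective optimization, J. Nonlinear Var. Anal. 7 (2023), 687–714.

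[8] C. Gutiérrez, B. Jiménez, V. Novo, Optimality conditions for quasi-solutions of vector optimization problems, J. Optim. Theory Appl. 167 (2015), 796–820.

[9] C. Gutiérrez, R. López, V. Novo, Generalized ε-quasi-solutions in multiobjective optimization problems: Existence results and optimality conditions, Nonlinear Anal. 72 (2010), 4331–4346.

[10] M.I. Henig, Proper efficiency with respect to cones, J. Optim. Theory Appl. 36 (1982), 387–407.

[11] L. Huerga, B. Jiménez, D.T. Luc, V. Novo, A unified concept of approximate and quasi efficient solutions and associated subdifferentials in multiobjective optimization, Math. Program. Ser. B 189 (2021), 379–407.

[12] P. Loridan, ε-solutions in vector minimization problems, J. Optim. Theory Appl. 43 (1984), 265–276.

[13] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 2004.

[14] A. Sterna-Karwat, Approximating families of cones and proper efficiency in vector optimization, Optimization 20 (1989), 809–817.

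[15] X.M. Yang, D. Li, S.Y. Wang, Near-subconvexlikeness in vector optimization with set-valued functions, J. Optim. Theory Appl. 110 (2001), 413–427.

[16] A. Zaffaroni, Superlinear separation for radiant and coradiant sets, Optimization 56 (2007), 267–285.
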